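\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}

\title{The guaranteed order of a scalar-accelerated Hyperpower method is four, not six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cordero and Torregrosa recently introduced an iteration for the inverse of a
complex matrix $A$ that uses four matrix products and a scalar accelerator.
Their main theorem asserts sixth-order convergence whenever $\|I-AX_0\|<1$.
We show that this statement is false, and we give a short proof of a corrected
one. In the usual matrix norms, the iteration can diverge from a complex
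initial residual of norm $4/5$. For every submultiplicative norm and every
size $n\ge2$, there are initial estimations arbitrarily close to $A^{-1}$ for
which the order is exactly four. On the other hand, convergence with order at
least four holds for every submultiplicative norm if $\|I-AX_0\|\le0.733$. For
Hermitian initial residuals and the Frobenius or spectral norm, it holds on
the whole range $\|I-AX_0\|<1$. Order six is attained on that range if the
initial residual is a real multiple of an idempotent matrix.
\end{abstract}

\section{Introduction}

Iterations built from matrix products are a classical way to approximate the
inverse of a nonsingular matrix $A\in\C^{n\times n}$. They are usually analyzed
through the residuals $R_k=I-AX_k$. The Hyperpower method of order $p$,
\begin{equation}\label{eq:HP}
X_{k+1}=X_k\bigl(I+R_k+\dots+R_k^{p-1}\bigr),\qquad k=0,1,\ldots,
\end{equation}
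satisfies $R_{k+1}=R_k^p$, and so converges whenever $\|R_0\|<1$ in some
submultiplicative norm. The case $p=2$ is the Newton-Schulz scheme
\cite{Schulz}.

One way to make \eqref{eq:HP} cheaper is to factor its polynomial. For
instance, order five needs only four products \cite{KKK}. Another is to let
the coefficients depend on the iterate, as Kostadinov, Krsti\'c, Rajkovi\'c
and Petkovi\'c do in \cite{KKRP} by minimizing the Frobenius norm of the next
residual.

Cordero and Torregrosa \cite{CT} adapted a scalar accelerator that Singh,
Sharma and Kumar \cite{SSK} had used for nonlinear systems. Their method,
called CTM, is
\begin{equation}\label{eq:CTM}
\begin{aligned}
Y_k&=X_k(2I-AX_k),\qquad \nu_k=\frac{\|I-AY_k\|^2}{\|I-AX_k\|^2},\\
X_{k+1}&=Y_k\bigl((2+\nu_k)I-(1+\nu_k)AY_k\bigr),
\end{aligned}
\end{equation}
where $\|\cdot\|$ is any submultiplicative norm. We put $\nu_k=0$ if $R_k=0$.
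Theorem~2.1 of \cite{CT} makes the following assertion.

\begin{quote}
\textbf{Claim.} For nonsingular $A\in\C^{n\times n}$, every
$X_0\in\C^{n\times n}$ with $\|R_0\|\le\sigma<1$ yields a CTM sequence that
tends to $A^{-1}$ with order six.
\end{quote}

The Claim cannot be proved at full strength, because both of its conclusions
fail. We give explicit counterexamples, together with a corrected theorem
whose proof takes a few lines. The residual identity \eqref{eq:res} and the
norm estimate in Theorem~\ref{thm:main}(a) come from \cite{CT}. We derive them
again and keep a sharper constant. Following the eigenvalues of a Hermitian
residual is a standard device, used for example in \cite{KKRP}. We are not
aware of an earlier correction of the Claim.

Section~\ref{sec:main} contains the corrected theorem and the counterexamples.
Section~\ref{sec:eff} revises the efficiency index and recalls how a fifth
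product restores order six. Section~\ref{sec:stab} shows that, for Hermitian
$3\times3$ residuals and the Frobenius norm, the loss of order survives
perturbation. Section~\ref{sec:concl} concludes.

\section{Main results}\label{sec:main}

We work in exact arithmetic and write $r_k=\|R_k\|$. The spectral radius is
denoted by $\rho$; recall that $\rho(R)\le\|R\|$. Any matrix $R_0$ can be
prescribed as the initial residual, by taking $X_0=A^{-1}(I-R_0)$.

The error $e_k=A^{-1}-X_k=A^{-1}R_k$ satisfies
$r_k/\|A\|\le\|e_k\|\le\|A^{-1}\|r_k$, so errors and residuals converge with
the same order. As in \cite[Definition~2]{CRT}, the order is \emph{at least
$p$}, with $p>1$, if $r_k\to0$ and $r_{k+1}\le Cr_k^p$ for some $C>0$ and all
large $k$. Iterating this inequality for $C^{1/(p-1)}r_k$ gives
\begin{equation}\label{eq:Rorder}
r_k=O\bigl(q^{\,p^k}\bigr)\quad\text{for some } q\in(0,1).
\end{equation}
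We say that the order is \emph{exactly four} if it is at least four and even
the weaker property \eqref{eq:Rorder} fails for every $p>4$.

Since $AY_k=(I-R_k)(I+R_k)=I-R_k^2$, the scheme \eqref{eq:CTM} gives
$AX_{k+1}=(I-R_k^2)\bigl(I+(1+\nu_k)R_k^2\bigr)$. Hence
\begin{equation}\label{eq:res}
R_{k+1}=(1+\nu_k)R_k^4-\nu_kR_k^2,\qquad
\nu_k=\frac{\|R_k^2\|^2}{\|R_k\|^2}\le r_k^2 .
\end{equation}
In particular, if $R_k=zP$ with $z\in\C$ and $P^2=P\ne0$, then $\nu_k=|z|^2$
in every norm, and
\begin{equation}\label{eq:g}
R_{k+1}=g(z)P,\qquad g(z)=(1+|z|^2)z^4-|z|^2z^2 .
\end{equation}
For real $x$ we have $g(x)=x^6$, whereas $g(ix)=2x^4+x^6$.

Let $\sigma_*=0.7331\ldots$ be the positive root of $2\sigma^3+\sigma^5=1$.

\begin{theorem}\label{thm:main}
Let $A\in\C^{n\times n}$ be nonsingular. The method \eqref{eq:CTM} converges
to $A^{-1}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The norm is any submultiplicative norm, and $r_0\le\sigma<\sigma_*$.
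Then $r_{k+1}\le(2+\sigma^2)r_k^4$, so the order is at least four.
\item[(b)] The norm is the Frobenius or the spectral norm, and $R_0$ is
Hermitian with $\rho(R_0)<1$. Then $r_{k+1}\le r_k^4$, so the order is at
least four.
\item[(c)] The norm is any submultiplicative norm, and $R_0=xP$ with
$P^2=P\neq0$ and $-1<x<1$. Then $R_k=x^{6^k}P$, so the order is at least six.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $r_k\le\sigma$, then \eqref{eq:res} gives
\[
r_{k+1}\le(1+r_k^2)r_k^4+r_k^4\le(2+\sigma^2)r_k^4\le(2\sigma^3+\sigma^5)\,r_k .
\]
As $2\sigma^3+\sigma^5<1$, these inequalities hold for every $k$ by induction,
and $r_k\to0$.

(b) Suppose that $R_k$ is Hermitian and $\rho_k=\rho(R_k)<1$. Both norms are
monotone functions of the moduli of the eigenvalues of a Hermitian matrix.
Thus $\|R_k^2\|\le\rho_kr_k$, and $\nu_k\le\rho_k^2$. By \eqref{eq:res},
$R_{k+1}$ is Hermitian, and each eigenvalue $\lambda$ of $R_k$ is replaced by
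\[
\lambda'=\lambda^2\bigl(\lambda^2-\nu_k(1-\lambda^2)\bigr).
\]
The second factor is the difference of two numbers in $[0,\rho_k^2]$, so
$|\lambda'|\le\rho_k^3|\lambda|$. Therefore $\rho_{k+1}\le\rho_k^4$ and
$r_{k+1}\le\rho_k^3r_k\le r_k^4$. By induction, this holds for all $k$, and
$r_{k+1}\le\rho_0^3r_k$ shows that $r_k\to0$.

(c) Iterate \eqref{eq:g}, with $g(x)=x^6$.
\end{proof}

In cases (b) and (c), the conditions $\rho(R_0)<1$ and $|x|<1$ follow from
$\|R_0\|<1$. Case (b) also covers the initial estimation
$X_0=A^*/\|A\|_F^2$, used for real matrices in the experiments of \cite{CT}.
Indeed, $R_0$ then has eigenvalues $1-s_j^2/\|A\|_F^2\in[0,1)$, where the
$s_j$ are the singular values of $A$.

The next result disproves the Claim. It shows that, in
Theorem~\ref{thm:main}(a), the radius cannot be raised to one and the order
cannot be raised at all.

\begin{theorem}\label{thm:false}
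Let $A\in\C^{n\times n}$ be nonsingular.
\begin{enumerate}
\item[(a)] Suppose that some idempotent $P$ has $\|P\|=1$. (Take $P=I$ for an
induced norm, or $P=\diag(1,0,\ldots,0)$ for the Frobenius norm.) If
$R_0=\frac{4i}{5}P$, then $r_0=\frac45$ and $r_k\to\infty$.
\item[(b)] Let $n\ge2$, and let the norm be any submultiplicative norm. There
are real matrices $R_0$ of arbitrarily small norm for which the order of
convergence is exactly four.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:g}, $R_1=xP$ with
$x=2\left(\frac45\right)^4+\left(\frac45\right)^6=\frac{16896}{15625}>1$.
Then $R_{k+1}=x^{6^k}P$.

(b) Fix a real matrix $N\ne0$ with $N^2=0$. As $t\to+\infty$,
\[
\kappa(t)=\frac{\|I+2tN\|^2}{\|I+tN\|^2}\longrightarrow4 ,
\]
so there is $t_0>0$ such that $\frac72\le\kappa(t)\le\frac92$ for all
$t\ge t_0$. Suppose that
\begin{equation}\label{eq:family}
R_k=a_k(I+t_kN),\qquad a_k\in\mathbb{R},\quad 0<|a_k|\le\tfrac16,\quad t_k\ge t_0 .
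\end{equation}
Put $\kappa=\kappa(t_k)$ and $u=1+\nu_k$. Since $R_k^j=a_k^j(I+jt_kN)$, we
have $\nu_k=\kappa a_k^2\le\frac18$, and hence $\kappa\ge3u$. Now
\eqref{eq:res} reads $R_{k+1}=a_{k+1}(I+t_{k+1}N)$, with
\[
a_{k+1}=-(\kappa-u)\,a_k^4,\qquad
t_{k+1}=\frac{2\kappa-4u}{\kappa-u}\,t_k\ge t_k .
\]
As $2\le\kappa-u\le\frac72$, we get $a_k^4\le|a_{k+1}|\le|a_k|$. Thus
\eqref{eq:family} passes from $k$ to $k+1$.

Start from $R_0=a_0(I+t_0N)$, with $0<a_0\le\frac16$ so small that
$r_0<\sigma_*$. The order is at least four by Theorem~\ref{thm:main}(a).
However,
\[
r_k\ge\rho(R_k)=|a_k|\ge a_0^{4^k},
\]
which rules out \eqref{eq:Rorder} for every $p>4$.
\end{proof}

\begin{remark}
Divergence also occurs with real data. Take $n=2$, $A=I$, the spectral norm,
and $R_0=\frac45\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
Then $R_0^2=-\frac{16}{25}I$ and $\nu_0=\frac{16}{25}$, so
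$R_1=\frac{16896}{15625}I$ as before. The largest radius that guarantees
convergence in all submultiplicative norms lies between $\sigma_*$ and
$\frac45$. We do not determine it.
\end{remark}

\begin{remark}\label{rem:gap}
The two counterexamples correspond to two steps of the argument in \cite{CT}.
First, the restriction $\sigma<3^{-1/3}\approx0.693$ is imposed during the
proof, but is absent from the statement. Second, the estimate
\[
\|e_{k+1}\|\le\epsilon_k\|e_k\|^4+\|A\|^5\|e_k\|^6
\]
is written with $\epsilon_k\to0$, and it is inferred that
$\epsilon_k\le\|e_k\|^2$ for large $k$. This inference is invalid, since the
tolerance $\|e_k\|^2$ depends on $k$. Theorem~\ref{thm:open} below shows that
the estimate need not hold even with $\epsilon_k\to0$.
\end{remark}

\section{Computational efficiency analysis}\label{sec:eff}

A method of order $p$ that uses $M$ matrix products per step has Ostrowski
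index $p^{1/M}$ \cite{Ostrowski}. CTM uses four products. By
Theorems~\ref{thm:main}(a) and~\ref{thm:false}(b), the index it guarantees for
$n\ge2$ is $4^{1/4}\approx1.414$, the same as that of Newton-Schulz, rather
than $6^{1/4}\approx1.565$. The fifth-order scheme
$X_{k+1}=X_k\bigl(I+R_k+R_k^2(I+R_k+R_k^2)\bigr)$ also uses four products, and
has index $5^{1/4}\approx1.495$.

The Claim becomes true if the scalar $\nu_k$ is replaced by the matrix
$S_k=I-AY_k=R_k^2$. The second step of \eqref{eq:CTM} is then
\[
X_{k+1}=Y_k(I+S_k+S_k^2),\qquad\text{so that}\qquad R_{k+1}=S_k^3=R_k^6 .
\]
Hence $r_{k+1}\le r_k^6$, and the iteration converges with order at least six
whenever $r_0<1$, in any submultiplicative norm. This is not a new method. It
is \eqref{eq:HP} with $p=6$, written through the classical factorization
$(I+R_k)(I+R_k^2+R_k^4)$. It costs five products, and its index is
$6^{1/5}\approx1.431$.

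\section{Stability analysis}\label{sec:stab}

The dynamical study in \cite{CT} concerns real scalars, for which
Theorem~\ref{thm:main}(c) does give order six. The residuals in
Theorem~\ref{thm:false}(b), by contrast, are not diagonalizable. One might
therefore hope for order six at least for generic Hermitian residuals. We show
that this also fails. In this section the norm is the Frobenius norm, and we
write
\[
U_k=R_k/r_k,\qquad d_k=\det U_k,\qquad \eta_k=|\tr U_k|+r_k .
\]

\begin{theorem}\label{thm:open}
Let $n=3$. There is an absolute constant $\eta>0$ such that, if $R_0\neq0$ is
Hermitian, $|d_0|>\frac18$ and $\eta_0<\eta$, then
\[
\tfrac1{20}\,r_k^4\le r_{k+1}\le r_k^4,\qquad k=0,1,\ldots,
\]
and the order is exactly four. These conditions define an open set of
Hermitian matrices, which contains $s\diag(2,-1,-1)$ for all small $s>0$.
\end{theorem}

\begin{proof}
Let $U$ be a Hermitian $3\times3$ matrix with $\tr U^2=1$, and put
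$\tau=\tr U$ and $d=\det U$. The Cayley-Hamilton theorem gives
$U^3=\tau U^2+\frac12(1-\tau^2)U+dI$. Multiplying by $U$, and then taking
traces, we obtain
\[
U^4=\tfrac12U^2+dU+O(|\tau|),\qquad \tr U^4=\tfrac12+O(|\tau|),
\]
with absolute constants. For Hermitian $R_k\ne0$ we have
$\nu_k=r_k^2\tr U_k^4\le r_k^2$, so \eqref{eq:res} becomes
\[
W_k:=R_{k+1}/r_k^4=U_k^4-(\tr U_k^4)\,U_k^2+\nu_kU_k^4 .
\]
Consequently there is an absolute constant $C\ge1$ such that, when $r_k\le1$,
\begin{equation}\label{eq:W}
\|W_k-d_kU_k\|\le C\eta_k,\qquad 0\le\tr W_k=\nu_k\tr U_k^4\le r_k^2 .
\end{equation}

Let $L\ge1$ be a Lipschitz constant of the determinant on the unit ball, and
take $\eta=1/(1600\,CL)$. Theorem~\ref{thm:main}(b) applies and gives
$r_{k+1}\le r_k^4$. We prove by induction that $R_k\ne0$ and
\begin{equation}\label{eq:ind}
\eta_k\le2^{-k}\eta_0,\qquad |d_k|\ge|d_0|-40\,CL\,\eta_0\,(1-2^{-k}).
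\end{equation}
This is clear for $k=0$. If it holds for $k$, then
$|d_k|\ge\frac18-\frac1{40}=\frac1{10}$ and $C\eta_k\le\frac1{20}$. By
\eqref{eq:W}, $\|W_k\|\ge\frac1{20}$, that is, $r_{k+1}\ge r_k^4/20>0$. Since
$U_{k+1}=W_k/\|W_k\|$, the second part of \eqref{eq:W} gives
\[
\eta_{k+1}\le20r_k^2+r_k^4\le\eta_k/2 .
\]
Next, apply the inequality
$\bigl\|V/\|V\|-Z/\|Z\|\bigr\|\le2\|V-Z\|/\|Z\|$ to $V=W_k$ and $Z=d_kU_k$.
It yields $\|U_{k+1}-\operatorname{sign}(d_k)U_k\|\le20\,C\eta_k$, and so
$|d_{k+1}|\ge|d_k|-20\,CL\,\eta_k$. This proves \eqref{eq:ind} for $k+1$.

The lower bound iterates to $cr_k\ge(cr_0)^{4^k}$ with $c=20^{-1/3}$, which
excludes \eqref{eq:Rorder} for $p>4$. Finally, $R_0=s\diag(2,-1,-1)$ has
$d_0=2/6^{3/2}>\frac18$ and $\eta_0=\sqrt6\,s$.
\end{proof}

\begin{remark}
A single step can still satisfy a sixth-order bound. Let $R_k\ne0$ be
Hermitian, of any size, with eigenvalues
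$|\lambda_1|\ge\dots\ge|\lambda_n|$, and put
$\delta^2=\sum_{j\ge2}\lambda_j^2$. Then
\[
0\le\lambda_1^2-\nu_k
=r_k^{-2}\sum_{j\ge2}\lambda_j^2(\lambda_1^2-\lambda_j^2)\le\delta^2,
\]
and $|\lambda_j^2-\nu_k|\le\lambda_1^2$ for all $j$. Therefore
\[
r_{k+1}\le\sum_j\lambda_j^2\,|\lambda_j^2-\nu_k|+\nu_kr_k^4
\le2r_k^2\delta^2+r_k^6 .
\]
So $r_{k+1}\le3r_k^6$ whenever one eigenvalue dominates in the sense that
$\delta\le r_k^2$. This may explain the computed orders close to six reported
in \cite{CT}. We have not repeated those experiments, and our results do not
contradict the reported running times.
\end{remark}

\section{Conclusions}\label{sec:concl}

The main theorem of \cite{CT} is false as stated. For a general
submultiplicative norm, CTM converges with order at least four when
$\|I-AX_0\|<\sigma_*\approx0.733$, and for $n\ge2$ no higher order can be
guaranteed. The whole range $\|I-AX_0\|<1$ is admissible, with order at least
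four, for Hermitian residuals in the Frobenius or spectral norm. The original
statement remains valid when the initial residual is a real multiple of an
idempotent, which includes the real scalar case.

\end{document}
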